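# The Cooperation Needed to Reach the Rate-Distortion Bound on a Gaussian Sensor Grid: Polynomial on a Line, Subpolynomial in the Plane, Polylogarithmic in Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensors on a $d$-dimensional grid each measure a Hölder function in Gaussian noise of known variance. They share randomness with a fusion center, which must reproduce their measurements within a fixed mean-square distortion. We ask how many bits per sensor must be exchanged between neighbors for the uplink rate to come within $\delta$ of the conditional rate-distortion function, when the number of sensors exceeds a fixed power of $1/\delta$. Vector quantization of local blocks spends about $\delta^{-1/d}$ bits. We show that $O(\log^3(1/\delta))$ bits suffice for $d=3$ and $\delta^{-o(1)}$ bits for $d=2$, and that order $\log^{1/d}(1/\delta)$ is necessary in both cases. For $d=1$, every protocol needs order $\delta^{-1/2}$ bits. Passing messages in one direction requires order $\delta^{-1}$, whereas two-way messages achieve $O(\delta^{-4/5}\log^5(1/\delta))$. The protocols do not use the regression function, and when $\delta$ is a small negative power of the network size they preserve minimax regression rates. The exact orders remain open, and local computation is unrestricted.**

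***Index Terms*—Channel simulation, communication complexity, conditional rate-distortion theory, distributed vector quantization, nonparametric regression, polarization, sensor networks.**

## I. Introduction

Consider an array of sensors that reports a temperature field to a distant fusion center (FC). The FC wants an accurate record of the readings, from which it will fit the field. Long-range transmission is costly, so the record should be compressed as far as possible. The obstacle is that efficient compression acts on many readings jointly, and each sensor holds only one.

Fernandes, Raginsky and Coleman [1] addressed this problem with dithered scalar quantization and an entropy coder that passes its state along a routing path. Using $O(\log^{3/2}n)$ analog messages per sensor, their network of $n$ sensors comes within $0.754$ bit of the conditional rate-distortion function (CRDF) and retains minimax regression rates. The constant comes from scalar quantization [2], [3]. They observe that vector quantizers would remove it, but with a far more complex encoder.

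This paper asks how much communication removing it really takes. The direct method collects $L$ readings at one node and quantizes them together. Its excess rate is of order $(\log L)/L$, and each reading travels about $L^{1/d}$ hops. An excess of $\delta$ therefore costs $\delta^{-1/d}$ bits per sensor, up to logarithmic factors.

For Gaussian noise on a regular grid, we show that the direct method is far from optimal:

- **In the plane and in space**, the cost grows more slowly than every power of $1/\delta$. In space it lies between two powers of $\log(1/\delta)$.
- **On a line**, the cost is necessarily polynomial in $1/\delta$.
- **Two-way messages reduce the exponent on a line**, although the noise variables at different sensors are independent.

Our data model is narrower than that of [1], which allows random deployment and unknown sub-Gaussian noise. Our protocols also make no attempt to economize on local computation.

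Section II states the problem and Section III summarizes the results. Sections IV and V treat compression and regression, Section VI gives the lower bounds, and Section VII lists open questions. Standard tools are collected in Appendix A and proofs in Appendix B.

### A. Related Work

The redundancy of lossy codes with a centralized encoder is studied in [4], [5] and, recently, in [6], [7]. Causal codes are treated in [8] and finite-state encoders in [9]. For lossless coding, redundancy can decay exponentially with delay [10]. These works do not charge for interaction among the holders of the samples. Work on distributed regression [11]–[13] bounds the bits needed to estimate the function alone, without reproducing the readings.

Our protocols build on polar coding for lossy compression [14]. That large random kernels leave roughly a square-root number of bits unpolarized is known from [15], [16]. Early termination of polarized branches appears in [17], rounding of posteriors by channel upgrading in [18], and the exchange of hash values for shared random bits in [19]. Absorbing parity constraints in erased positions comes from [20]. We combine these ideas to control the distance that information travels. The protocol for the line also needs a bound on the total bias of successive hash bits, Lemma 4.1(iii).

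The lower bounds use the rectangle property of protocols [21] and a pointwise converse of the type in [22]. The closest results in spirit that we know are Grover's bounds on information movement in planar channel decoders [23], which concern error probability rather than excess rate.

## II. Problem Formulation

### A. Sensor Data Model

Let $d\in\{1,2,3\}$ and $n=N^d$. Sensor $i\in\{1,\dots,N\}^d$ is located at $X_i=i/N$ and observes
$$Y_i=f(X_i)+\sigma\xi_i,$$
where the $\xi_i$ are independent standard Gaussians and $\sigma>0$ is known. The unknown function $f$ lies in the class $\mathcal F$ defined by
$$|f(x)|\le\Gamma,\qquad |f(x)-f(x')|\le\Gamma\|x-x'\|^\alpha,$$
for fixed $\Gamma>0$ and $\alpha\in(0,1]$.

### B. Communication Setup

1) All sensors and the FC share a random variable $U$ independent of the measurements. Private randomness is also allowed.
2) Grid neighbors exchange binary messages over noiseless links, on a fixed finite schedule. A message may depend on everything its sender has seen. It belongs to a prefix-free set determined by $U$ and the earlier messages on its link.
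3) Each sensor then sends a string $M_i$ to the FC. Given $U$, the concatenation of these strings in a fixed order is a prefix code for $M=(M_i)$. The FC sends nothing back, and outputs reproductions $\widehat Y_i$.

For $d=1$, a protocol is *forward* if every in-network message goes from some sensor $i$ to sensor $i+1$.

### C. Performance Measures

Let $R_n$ be the expected number of uplink bits per sensor. Let $C_n$ be the expected number of in-network bits per sensor, counting every hop. Put $D_n=n^{-1}\sum_i\mathbb E(Y_i-\widehat Y_i)^2$.

Fix $0<\varepsilon<\sigma^2$. The CRDF is $R(\varepsilon)=\frac12\log(\sigma^2/\varepsilon)$. A protocol is *$\delta$-efficient at $f$* if
$$D_n\le\varepsilon\qquad\text{and}\qquad R_n\le R(\varepsilon)+\delta .$$

We write $\log$ for the binary logarithm, $h$ for binary entropy, and TV for total variation. Constants may depend on $\sigma,\varepsilon,\alpha,\Gamma$, but not on $n$, $\delta$ or $f$. We always take $\delta$ sufficiently small. From Section IV on we rescale so that $\sigma=1$, and write $D=\varepsilon/\sigma^2$.

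## III. Outline of the Approach and Summary of Results

Put $\kappa=4+9d/\alpha$. For $n\ge\delta^{-\kappa}$, Table I bounds the least $C_n$ of a protocol that is $\delta$-efficient at every $f\in\mathcal F$.

**TABLE I.** In-network bits per sensor, with $\ell=\log(1/\delta)$.

| Network | Necessary | Sufficient |
|---|---|---|
| Line, forward | $\Omega(\delta^{-1})$ | — |
| Line, two-way | $\Omega(\delta^{-1/2})$ | $O(\delta^{-4/5}\ell^5)$ |
| Plane | $\Omega(\ell^{1/2})$ | $2^{O(\sqrt{\ell\log\ell})}$ |
| Space | $\Omega(\ell^{1/3})$ | $O(\ell^3)$ |

The role of dimension has a simple explanation. The information that an optimal reproduction carries about $L$ readings fluctuates by about $\sqrt L$ bits. An efficient code must keep this fluctuation hidden from the FC, which forces about $\sqrt L$ bits across the boundary of the cluster. That boundary has about $L^{1-1/d}$ links. The load per link thus grows polynomially for $d=1$, and need not do so for $d\ge2$.

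Our protocols simulate the optimal test channel. They replace certain hashes of its output by shared random bits, which cost no uplink rate. Most hashes are settled locally, and only those in the range of fluctuation are passed to a larger cluster.

## IV. Encoding and Decoding

Let $a$ be a large constant, and put
$$\Lambda=\lceil a\log(1/\delta)\rceil,\qquad \eta=2^{-\Lambda}.$$
A quantity is *negligible* if it is $O(\delta^{-c}\eta^{1/c})$ for an absolute constant $c$. Increasing $a$ makes it smaller than any prescribed power of $\delta$.

We first solve a discrete problem. Let $(Z,V)$ be a pair of $\Lambda$-bit strings with $V$ uniform. The $L$ sensors in a cube hold i.i.d. copies $Z_i$. The FC is to obtain $V_i$ such that the pairs $(Z_i,V_i)$ are nearly i.i.d. copies of $(Z,V)$.

We use three operations:

- To *draw* a variable is to sample it privately from its conditional law given the history.
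- To *freeze* a bit is to set it equal to a fresh bit of $U$.
- To *round* a probability to a grid is to replace it by one of the two adjacent grid points, at random and without bias. The rounded value is then used as the conditional probability.

All random matrices are fresh and are read from $U$. If a requested operation is impossible, arbitrary values are used.

### A. Successive Hashing

Let $(A_i,p_i)$, $i\le B$, be i.i.d. with $A_i$ binary and $\Pr(A_i=1\mid p_i)=p_i$. Put $\bar h=\mathbb Eh(p_1)$. Let $G$ be a uniform invertible binary matrix and $W=GA$.

Write $\pi_j$ for the law of $A$ given $(p,G,W_1,\dots,W_j)$, and $q_j$ for the probability of $W_j=1$ under $\pi_{j-1}$. Let $\tau$ be the first $j$ for which $\pi_j$ has an atom of mass at least $1-\eta$.

*Lemma 4.1:* Suppose $\Lambda\le B\le\delta^{-4}$. There are integers $0\le j_-\le j_+\le B$, depending only on $B,\bar h,\Lambda$, with $j_+-j_-\le c_1\sqrt{B\Lambda}$ for an absolute constant $c_1$, such that:

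(i) given $(p,G)$, the first $j_-$ bits of $W$ are uniform up to negligible expected TV distance;

(ii) $\sum_{j>j_+}\mathbb Eh(q_j)$ is negligible;

(iii) $\mathbb E\sum_{j\le\tau}|2q_j-1|=O(\Lambda)$.

*Proof:* See Appendix B. ∎

### B. The Plane and Space

Choose
$$b=\lceil4c_1^2\Lambda\rceil\quad(d=3),\qquad b=2^{\lceil\sqrt{\Lambda\log\Lambda}\rceil}\quad(d=2).$$
Put $B=b^d$. Let $t_*$ be the least integer with $B^{t_*/3}\ge\Lambda/\delta$, and let $L=B^{t_*}$. A level-$t$ cluster is a cube of side $b^t$ with $B$ children, and one of its sensors acts as its head.

A cluster *offers* a bit by sending its conditional probability, rounded to a multiple of $\eta$, to its parent. It then waits for the parent to return the bit's value. A single sensor offers the $\Lambda$ bits of $V_i$ in order. A higher cluster repeats the following round until its children have no offers left.

1) Receive the next offer from each child. Call the offered bits $A$ and their probabilities $p$, and let $W=GA$.
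2) Freeze $W_1,\dots,W_{j_-}$.
3) Offer $W_{j_-+1},\dots,W_{j_+}$ to the parent, one at a time.
4) Draw the remaining bits of $W$ and send them to the FC.
5) Return the entries of $G^{-1}W$ to the children.

The top cluster draws the bits it would have offered and sends them to the FC. The thresholds $j_\pm$ are fixed in advance by Lemma 4.1, applied to the law of the offers in the reference run of Appendix B. The FC recovers all the $V_i$ by inverting the matrices from the top down.

### C. The Line

Let $u$ be the least power of two with $u\ge\Lambda^{1/2}\delta^{-1/5}$. A *block* consists of $u^4$ consecutive sensors, a *section* of $u^2$ blocks, and a *cell* of $u$ sections. Thus $L=u^7$. The first sensor of each unit is its head.

Each block head collects the inputs of its block. The $\Lambda$ bit positions of the $V_i$, called *planes*, are then settled in turn.

For one plane, let $A$ be a block's bits and $p$ their probabilities given the inputs and earlier planes. Put $W=GA$, with $B=u^4$ in Lemma 4.1. The block freezes its first $j_-$ bits. Each position $j_-<j\le j_+$ is settled in one round for the whole cell. Afterwards each block draws any remaining bits and sends those beyond position $j_+$ to the FC.

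Let $\mathcal G$ consist of $1/2$ and the multiples of $\eta$ in $[0,1]$ at distance at least $1/(2u)$ from $1/2$. In round $j$, let $x\in\{0,1\}^{u^3}$ list the bits $W_j$ of all blocks.

1) *Classification.* A block with $\tau<j$ is *finished*. On first becoming finished, it draws all of $A$ and notifies the cell head. Every other block rounds $q_j$ to $\mathcal G$. It is *erased* if the result is $1/2$ and *soft* otherwise. Soft blocks report their index and rounded probability to the cell head. Each block also tells its section head its status and, if finished, its bit.

2) *Number of checks.* Let $P_{\rm s}$ be the product law of the soft bits, and $e_s$ the number of erased blocks in section $s$. The cell head draws the value of $\lambda=\lfloor-\log P_{\rm s}(x_{\rm soft})\rfloor$, leaving $x_{\rm soft}$ otherwise undetermined. It announces to the cell and the FC
$$k_0=(\min_se_s-\Lambda)_+,\qquad k_1=\Big(\sum_s(e_s-k_0)+\lambda-3\Lambda\Big)_+ .$$

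3) *Freezing.* Choose $k_0$ uniform random parity checks on each section, and $k_1$ on the whole of $x$. Freeze their values.

4) *Solving.* Each section head finds a solution of its local checks that agrees with the finished bits and is zero on the soft ones. Call the combined vector $x^0$. Its $k_1$ global parities are accumulated along the line to the cell head.

   The difference $x-x^0$ vanishes on finished blocks and on the local checks. Its global parities are now known, and its soft entries are those of $x$. The cell head therefore knows its conditional law, and draws it.

   The cell head sends each section the soft entries of the difference, together with $e_s-k_0$ bits that select a solution of the homogeneous local checks. The section heads distribute $x$.

5) *Uplink.* The checks determine a public information set. The blocks in that set send their bits to the FC, which solves for $x$.

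Messages are batched in a constant number of sweeps per round, with $O(\Lambda)$-bit length prefixes. The cell head's uplink string starts with all the pairs $(k_0,k_1)$. These determine the lengths of the other strings.

### D. Gaussian Measurements

Let $Z^*$ be standard Gaussian, and let $V^*$ given $Z^*$ have law $\mathcal N((1-D)Z^*,D(1-D))$. Partition the range of each variable into $2^\Lambda$ equiprobable intervals, and let $(Z,V)$ be the interval indices. Then $V$ is uniform and $I(Z;V)\le R(\varepsilon)$.

Tile the grid by cubes of $L$ sensors. In each cube, compute along a spanning tree an approximation $\theta$ of
$$\theta^*=\frac1L\sum_iY_i-\frac{\zeta}{\sqrt L},$$
where $\zeta$ is a private standard Gaussian. Rounding to multiples of $\eta^3$ and clipping at $\pm1/\eta$ uses $O(\Lambda)$ bits per sensor. It gives $|\theta-\theta^*|\le\eta^2$ except with negligible probability. Broadcast $\theta$ in the cube and send it to the FC.

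Sensor $i$ uses the interval index of $Y_i-\theta$ as its input. The FC samples $V_i^*$ from $\mathcal N(0,1-D)$ restricted to interval $V_i$, and outputs $\widehat Y_i=\theta+V_i^*$. Sensors outside complete cubes send their readings directly, with the same rounding and clipping.

### E. Analysis of Performance

Define
$$\Psi_1=\delta^{-4/5}\Lambda^5,\qquad \Psi_2=2^{c_2\sqrt{\Lambda\log\Lambda}},\qquad \Psi_3=\Lambda^3,$$
where $c_2$ is a sufficiently large constant. The first theorem does not require Gaussian data.

*Theorem 4.1:* Let $(Z,V)$ be any pair of $\Lambda$-bit strings with $V$ uniform. The protocols of Sections IV-B and IV-C have $\Lambda/\delta\le L\le\delta^{-4}$, and on i.i.d. inputs they satisfy the following.

1) The law of $(Z_i,V_i)_{i\le L}$ is within negligible TV distance of the i.i.d. law.
2) The expected uplink length is at most $L(I(Z;V)+O(\delta))$.
3) The expected in-network communication is $O(\Psi_d)$ bits per sensor.

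On every input, the cube transmits at most $\delta^{-5}$ bits in total.

*Proof:* See Appendix B. ∎

*Theorem 4.2:* In the model of Section II, let $n\ge\delta^{-\kappa}$. There is a single protocol that is $\delta$-efficient at every $f\in\mathcal F$ and has $C_n=O(\Psi_d)$.

*Proof:* See Appendix B. ∎

## V. Estimation of the Regression Function

Because the network simulates the test channel, the FC receives what is effectively an ordinary regression sample. It forms $\widetilde Y_i=\theta+V_i^*/(1-D)$.

*Theorem 5.1:* Let $\delta=n^{-1/\kappa}$, and take $a$ large enough. For every $f\in\mathcal F$, the protocol of Theorem 4.2 lets the FC produce a vector within TV distance $n^{-2}$ of
$$\big(f(X_i)+\widetilde\sigma\,\xi_i'\big)_i,\qquad \widetilde\sigma^2=\frac{\sigma^4}{\sigma^2-\varepsilon},$$
where the $\xi'_i$ are independent standard Gaussians.

*Proof:* See Appendix B. ∎

Consequently, any estimator with values in $[-\Gamma,\Gamma]$ attains its centralized integrated MSE at noise level $\widetilde\sigma$, up to $4\Gamma^2n^{-2}$. In particular, the FC attains the minimax rate $n^{-2\beta/(2\beta+d)}$ on every Hölder ball of smoothness $\beta$ contained in $\mathcal F$ [24]. The sensors need not know $\beta$.

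For $d=3$, this is achieved with $C_n=O(\log^3n)$ bits and $R_n\le R(\varepsilon)+n^{-1/\kappa}$.

## VI. Lower Bounds

The next theorem applies even when $f$ is known to everyone, and allows any number of rounds.

*Theorem 6.1:* Let $n\ge1/\delta$. There is a constant $c>0$, depending only on $D$, such that every protocol that is $\delta$-efficient at some $f$ satisfies
$$C_n\ge\begin{cases}c\,\delta^{-1},&d=1,\text{ forward protocols},\\ c\,\delta^{-1/2},&d=1,\\ c\,\log^{1/d}(1/\delta),&d=2,3.\end{cases}$$

*Proof:* See Appendix B. ∎

The requirement $D_n\le\varepsilon$ is essential. The theorem says nothing about protocols that deliver only an estimate of $f$.

## VII. Summary and Future Directions

On a Gaussian sensor grid, approaching the CRDF has polynomial communication cost in one dimension and subpolynomial cost in two and three. Bounded cooperation never suffices. On a line, two-way messages are polynomially better than forward messages.

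We have not determined the exact orders. The exponent on the line lies in $[1/2,4/5]$, and the power of the logarithm in space lies in $[1/3,3]$. We do not know whether a polylogarithmic cost is possible in the plane. Extensions to unknown noise laws and random deployment, and efficient local algorithms, are also open.

## Appendix A: Standard Tools

*Leftover hashing* [25]. Let $H$ be a random linear map into $\{0,1\}^j$, independent of $A$, with $\Pr(Hx=0)\le2^{-j}$ for all $x\ne0$. Suppose that the atoms of $A$ with mass above $2^{-m}$ have total mass $\nu$. Then the expected TV distance of $HA$ from uniform, given $H$, is at most $\nu+2^{(j-m)/2}$. Uniform matrices satisfy the hypothesis, and so do the first $j$ rows of a uniform invertible matrix.

*Gaussian hypercontractivity* [26, Ch. 11]. Let $Y,Y'$ be independent with standard Gaussian law $\gamma$, and put $Y^t=e^{-t}Y+\sqrt{1-e^{-2t}}\,Y'$. For every measurable set $S$,
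$$\Pr(Y\in S,\ Y^t\in S)\le\gamma(S)^{1+\tanh(t/2)}.\tag{A1}$$

## Appendix B: Proofs

### A. Proof of Lemma 4.1

Let $J=-\log\Pr(A\mid p)$. It is a sum of $B$ i.i.d. nonnegative terms of mean $\bar h$, and each term exceeds $t$ with probability at most $2^{1-t}$. By Bernstein's inequality, for $w=c\sqrt{B\Lambda}$ with $c$ large,
$$\Pr(|J-B\bar h|>w/2)\le\eta .$$
Take $j_-=\max(0,\lfloor B\bar h-w\rfloor)$ and $j_+=\min(B,\lceil B\bar h+w\rceil)$. Leftover hashing gives (i).

Part (ii) is trivial if $j_+=B$. Otherwise, at most $2^{B\bar h+w/2}$ vectors have $J\le B\bar h+w/2$. The first $j_+$ hashes therefore identify $A$ with error probability at most $\eta+2^{-w/2}$. Fano's inequality gives (ii).

For (iii), condition on $p$ and on the first $j$ rows and hashes. This determines $\pi_j$ and whether $\tau>j$. The next row induces a uniform nonzero linear functional on the kernel of the first $j$ rows. By Parseval's identity, the conditional mean of $(2q_{j+1}-1)^2$ is at most $\|\pi_j\|_2^2$. Also,
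$$\|\pi_j\|_2\le\pi_j\{x:\pi_j(x)\ge\eta\}+\sqrt\eta .$$
Hence
$$\mathbb E\big[|2q_{j+1}-1|\,1_{\{\tau>j\}}\big]\le\Pr(\pi_j(A)\ge\eta,\ \tau>j)+\sqrt\eta.\tag{B1}$$

Write $\pi_j(A)=2^{-J}/P_j$, where $P_j$ is the probability of the observed hashes given $(p,G)$. There are $2^j$ hash values, so $P_j\ge\eta2^{-j}$ except with probability $\eta$. Given $(p,A)$, the mean of $P_j-2^{-J}$ is at most $2^{-j}$. Thus $P_j-2^{-J}\le2^{-j}/\eta$ except with probability $\eta$.

Outside these two exceptions, $\pi_j(A)\ge\eta$ forces $j\ge J-2\Lambda$. Likewise $\tau>j$ gives $\pi_j(A)<1-\eta$, which forces $j<J+2\Lambda$. Summing (B1) over $j$ yields $4\Lambda+1$ plus a negligible term. ∎

### B. Proof of Theorem 4.1

*The reference run.* Generate all pairs $(Z_i,V_i)$ from the target law at the outset. Whenever the protocol draws or freezes a variable, reveal its true value instead. Generate each rounded probability $q'$ from its conditional law given the unrounded value $q$ and the true bit, under the model "round $q$, then sample a Bernoulli($q'$) bit."

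Since $\mathbb E[q'\mid q]=q$, this is consistent with the target law. Once the bit is revealed, $q'$ carries no further information about the $V_i$.

In this run, the offers of sibling clusters are i.i.d., because each depends only on that cluster's own pairs, matrices and rounding coins. The same holds for the blocks on the line. After a round is complete, everything revealed in it is a function of the settled bits, the announced probabilities and the matrices. By induction, the bits entering the next round are conditionally independent, with their announced probabilities. The protocol's draws thus use the exact conditional laws.

The actual and reference runs therefore have the same transition kernels except at freezing steps. Their TV distance is at most the sum, over those steps, of the expected distance from uniformity in the reference run. We show below that this is negligible. All lengths are bounded by a fixed power of $1/\delta$, so we may also compute expected lengths in the reference run.

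*The plane and space.* Lemma 4.1(i) handles every freezing step, which proves part 1. Also $L\le B(\Lambda/\delta)^3\le\delta^{-4}$.

Let $\nu_t$ be the number of offers made by a level-$t$ cluster. Our choices of $b$ give $c_1\sqrt{B\Lambda}\le B^{2/3}$, so
$$\nu_t\le\Lambda(c_1\sqrt{B\Lambda})^t,\qquad \nu_{t_*}\le\Lambda L^{2/3}\le\delta L .$$

Rounding to a multiple of $\eta$ changes binary entropy by at most $h(\eta)$. In one round, the chain rule gives $B\bar h=\sum_j\mathbb Eh(q_j)$. By Lemma 4.1(ii), the incoming entropy is thus at most the number of frozen bits plus the entropy of the outgoing offers, up to a negligible term. Summing over the hierarchy gives
$$LH(V\mid Z)\le\#\{\text{frozen bits}\}+\nu_{t_*}+\text{negligible}.$$
The numbers of frozen and transmitted bits sum to $L\Lambda$. Since $I(Z;V)=\Lambda-H(V\mid Z)$, part 2 follows.

An offer to a level-$t$ head and its reply take $O(\Lambda)$ bits over at most $db^t$ hops. The cost per sensor is therefore
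$$O(\Lambda)\sum_{t=1}^{t_*}\frac{\nu_{t-1}b^t}{B^{t-1}}=O(\Lambda^2b)\sum_{t=0}^{t_*-1}\big(c_1\sqrt\Lambda\,b^{1-d/2}\big)^t .$$
For $d=3$ the ratio is at most $1/2$, so the cost is $O(\Lambda^3)$. For $d=2$ the ratio is $c_1\sqrt\Lambda$ and $t_*=O(\sqrt{\Lambda/\log\Lambda})$, so the cost is $O(\Psi_2)$. All lengths are deterministic, which also gives the last assertion.

*The line: uniformity.* Lemma 4.1(i) handles the bits frozen within blocks. Consider one round.

Except with probability $u\eta$, every section's checks have full row rank on its erased columns. Their values are then exactly uniform and independent of the soft bits.

There are at most $u^3$ soft bits, so $\Pr(\lambda\ge u^3+\Lambda)\le\eta$. The observed value of $\lambda$ therefore has probability at least $\eta$, except with probability $(u^3+\Lambda+1)\eta$.

Outside these exceptions, given $\lambda$ and the local check values, every atom of $x$ has mass at most
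$$2^{-\sum_s(e_s-k_0)-\lambda+\Lambda}.$$
By leftover hashing, the $k_1$ global checks are within expected TV distance $\eta$ of uniform. This proves part 1.

Linearly dependent checks are at TV distance at least $1/2$ from uniform. The full check matrix therefore has full row rank except with negligible probability.

*The line: rate.* Let $q_j'$ be the rounded value of $q_j$, and put $\beta_j=|2q_j-1|$. The choice of $\mathcal G$, together with $1-h((1+\beta)/2)\le\beta^2$, gives
$$\Pr(q'_j\ne\tfrac12\mid q_j)\le u\beta_j,\qquad h(q_j)-\mathbb E[h(q_j')\mid q_j]\le\frac{\beta_j}u+h(\eta).\tag{B2}$$
By Lemma 4.1(iii), in each plane a block is soft $O(u\Lambda)$ times in expectation, and it loses $O(\Lambda/u)$ bits of entropy through rounding. The entropy remaining at time $\tau$ is at most $h(\eta)+u^4\eta$. The entropy beyond position $j_+$ is negligible by Lemma 4.1(ii).

A round saves $uk_0+k_1\ge\sum_se_s+\lambda-3\Lambda$ uplink bits, and spends $O(\Lambda)$ bits on its announcement. The conditional mean of $\sum_se_s+\lambda$ is at least the total rounded entropy of the unfinished blocks, minus one.

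Each plane has $r=O(u^2\sqrt\Lambda)$ rounds. Including the bits frozen within blocks, the expected saving in a plane is therefore at least
$$L\bar h-O(u^3\cdot\Lambda/u)-O(r\Lambda)=L\bar h-O(u^2\Lambda^{3/2}).$$
The values of $\bar h$ over the $\Lambda$ planes sum to $H(V\mid Z)$. The excess rate per sensor is thus $O(u^{-5}\Lambda^{5/2})=O(\delta)$, which is part 2.

*The line: communication.* We bound the expected load on one link. Collecting the inputs costs $O(u^4\Lambda)$ bits. In each plane, soft reports and finishing notices cost $O(u^3\cdot u\Lambda\cdot\Lambda)=O(u^4\Lambda^2)$.

In a round, the $e_s$ are i.i.d. binomial variables with $u^2$ trials. By Hoeffding's inequality, except with negligible probability,
$$\sum_s(e_s-k_0)=O\big(u(u\sqrt\Lambda+\Lambda)\big)=O(u^2\sqrt\Lambda).$$
Communication within sections costs $O(u^2)$. If $g$ is the number of soft blocks, the remaining messages cost $O(\Lambda+g+\lambda+\sum_s(e_s-k_0))$, and $\mathbb E\lambda\le\mathbb Eg$.

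A plane therefore costs $O(u^4\Lambda^2+ru^2\sqrt\Lambda)=O(u^4\Lambda^2)$. All planes together cost $O(u^4\Lambda^3)=O(\Psi_1)$, which is part 3.

In the worst case a round loads a link with $O(u^3\Lambda)$ bits. The cell then transmits $O(u^{12}\Lambda^3)\le\delta^{-5}$ bits in total. ∎

### C. Proof of Theorems 4.2 and 5.1

*Discretization.* Redraw either coordinate of $(Z^*,V^*)$ within its interval. The expected displacement is $O(\sqrt\Lambda\,\eta)$, because each interval has mass $\eta$ and the finite ones have total length $O(\sqrt\Lambda)$. The conditional law of each coordinate given the other is Gaussian with fixed variance and linear mean. The redrawing therefore changes the joint law by $O(\sqrt\Lambda\,\eta)$ in TV.

For $z\in\mathbb R^L$, run the protocol on the interval indices of $z$. Let $\Delta(z)$ be the TV distance between the law of $(V_i^*)$ and $\mathcal N((1-D)z,D(1-D)I)$. By the preceding paragraph and Theorem 4.1, $\mathbb E_\gamma\Delta$ is negligible, where $\gamma=\mathcal N(0,I)$.

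*The unknown function.* Let $v_i$ be $f(X_i)$ minus the average of $f$ over the cube's sensors. The vector $(Y_i-\theta^*)_i$ has law exactly $\mathcal N(v,I)$. Since $L\le\delta^{-4}$ and $n\ge\delta^{-\kappa}$,
$$\|v\|^2=O\big(L(L/n)^{2\alpha/d}\big)=O(\delta^{14}).$$
The Cauchy–Schwarz inequality gives
$$\mathbb E_{\mathcal N(v,I)}\Delta\le\big(e^{\|v\|^2}\,\mathbb E_\gamma\Delta\big)^{1/2},$$
which is negligible. The TV distance from $\mathcal N(v,I)$ to $\gamma$ is $O(\delta^7)$. By the last assertion of Theorem 4.1, expected total lengths change by $O(\delta^2)$.

Each $Y_i-\theta^*$ lies within $\eta^2$ of an interval endpoint with probability at most $2\eta$. Using $\theta$ in place of $\theta^*$ therefore has negligible effect.

*Rate and distortion.* Under the exact test channel, the distortion at sensor $i$ is $D+D^2v_i^2$. The actual errors have fourth moments $O(\Lambda^2)$. By Cauchy–Schwarz, the coupling failures add a negligible amount, so $D_n\le D+O(\delta)$.

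Sending $\theta$ adds $O(\Lambda/L)=O(\delta)$ to the rate. The fraction of sensors outside complete cubes is $O((L/n)^{1/d})=O(\delta^9)$, so they add $o(\delta)$. Hence $R_n\le R(\varepsilon)+O(\delta)$ and $C_n=O(\Psi_d)$.

These estimates are uniform in a neighborhood of $D$. Decrease $D$ by a multiple of $\delta$, and run the construction with a sufficiently small constant multiple of $\delta$. This proves Theorem 4.2.

*Regression.* In each cube, $(\widetilde Y_i)$ is within negligible TV distance of $(Y_i)$ plus independent Gaussian noise of variance $D/(1-D)$. For sensors outside complete cubes, the FC adds this noise itself. The total noise variance is $1/(1-D)$, and the FC can add further noise to undo the small decrease in $D$.

There are at most $n$ cubes and leftover sensors. For $\delta=n^{-1/\kappa}$ and $a$ large, their errors sum to at most $n^{-2}$. This proves Theorem 5.1. ∎

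### D. Proof of Theorem 6.1

In this proof, information is measured in nats and $R=\frac12\ln(1/D)$. Subtract $f(X_i)$ from the readings and reproductions. Include all private randomness in $U$.

If $Y\sim\gamma=\mathcal N(0,I_m)$, $T$ is discrete, and $\mu$ is a function of $T$, direct calculation gives
$$\mathbb E\,\mathrm{KL}\big(P_{Y|T}\,\|\,\mathcal N(\mu,DI)\big)=I(Y;T)+\frac{\mathbb E\|Y-\mu\|^2}{2D}-m\Big(R+\frac12\Big).\tag{B3}$$

*Reduction to one cube.* Tile the grid with cubes of side $s\le N/4$, and put $m=s^d$. Under a uniformly random offset, each link joins different tiles with probability $1/s$. Fix an offset for which such links carry at most $nC_n/s$ expected bits. At least $n/(8m)$ tiles are complete.

Condition on $U$. For forward protocols, also condition on the readings to the left of the tile under consideration. Under this conditioning, define for each tile:

- $Y$ and $\widehat Y$, its readings and reproductions;
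- $O$, its uplink messages;
- $\Pi$, the transcript on its boundary, and $F=H(\Pi)$;
- $K$, the divergence (B3) with $T=M$ and $\mu=\widehat Y$.

The tiles have independent readings, so their expected mutual informations with $M$ sum to at most $H(M\mid U)$. In the forward case this is the chain rule. By $\delta$-efficiency, the expected values of $K$ sum to at most $n\delta$.

Transcripts are prefix-free, so the expected values of $F$ sum to at most $2nC_n/s$. By Markov's inequality, some complete tile and some value of the conditioning satisfy
$$F\le48C_nm/s,\qquad K\le24m\delta.\tag{B4}$$

*Claim.* There are $c_0\in(0,10^{-4})$ and $C_0$, depending only on $D$, such that for $m\ge C_0$:

(a) if $F\le c_0\sqrt m$, then $K\ge c_0$;

(b) if $F\le c_0m$, then $K\ge e^{-C_0m}$;

(c) if $F\le c_0m$ and the protocol is forward, then $K\ge c_0$.

The claim implies the theorem. For $d=1$, take $m=s=\lfloor c_0/(25\delta)\rfloor$. Then $K<c_0$, so (a) and (B4) give $48C_n>c_0\sqrt m$. For forward protocols, (c) gives $48C_n>c_0m$.

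For $d\ge2$, take $s=\lfloor(\ln(1/\delta)/(2C_0))^{1/d}\rfloor$. Then $K<\sqrt\delta\le e^{-C_0m}$, so (b) gives $48C_n>c_0s$.

*Preliminaries for the claim.* We may assume $K\le10^{-4}$. Put $T=(O,\Pi)$. By the rectangle property, $\{T=t\}$ is the intersection of an event $\{Y\in S_t\}$ with an event concerning the readings outside the tile. Given $T$, the vector $Y$ is thus independent of $M$ and has law $\gamma$ conditioned on $S_T$.

Put $\iota=-\ln\gamma(S_T)$, so that $\mathbb E\iota=I(Y;T)$. Since $O$ is a function of $M$, and also of $(Y,\Pi)$,
$$I(Y;T)\le I(Y;M)+F,\qquad H(T\mid Y)\le F,\qquad H(T\mid O)\le F.\tag{B5}$$

Define the log-likelihood ratio
$$\mathcal L=\ln\frac{d\mathcal N(\widehat Y,DI)}{d\gamma}(Y)=mR+\frac{\|Y\|^2}2-\frac{\|Y-\widehat Y\|^2}{2D}.$$
By (B3), $\mathbb E\mathcal L=I(Y;M)-K$. Integrating over $S_T$ gives $\mathbb E[e^{\mathcal L-\iota}\mid T,M]\le1$, and hence $\mathbb E(\mathcal L-\iota)_+\le1$. It follows that $\mathbb E|\mathcal L-\iota|\le F+K+2$.

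Write $P(T)$ and $P(O)$ for the probabilities of the observed values. The variables $-\ln P(T)-\iota$ and $\ln P(O)-\ln P(T)$ are nonnegative, and by (B5) each has mean at most $F$. Therefore
$$\mathbb E|\mathcal L+\ln P(T)|\le3F+3,\qquad \mathbb E|\mathcal L+\ln P(O)|\le3F+3.\tag{B6}$$

Let $\mathbb P$ be the actual law of $(M,Y)$. Let $\mathbb Q$ have the same law of $M$, with $Y\sim\mathcal N(\widehat Y,DI)$ given $M$. By Pinsker's inequality, their TV distance is at most $\sqrt{K/2}\le0.01$.

*Proof of (a).* By (B6), the event $|\mathcal L+\ln P(O)|\le6F+6$ has $\mathbb P$-probability at least $1/2$.

Under $\mathbb Q$ and given $M$, completing the square shows that $\mathcal L$ is a constant minus $(1-D)/2$ times a noncentral chi-square variable with $m$ degrees of freedom. Such a variable has density $O(m^{-1/2})$, because it has an independent central $\chi^2_{m-1}$ summand. Since $O$ is determined by $M$, the event has $\mathbb Q$-probability $O((F+1)/\sqrt m)$.

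For small $c_0$ and large $C_0$, this probability is below $1/4$, contradicting the TV bound.

*A typical event for (b) and (c).* Let $\mu=\mathbb E[Y\mid T]$. Conditional independence gives
$$\mathbb E\|Y-\widehat Y\|^2=\mathbb E\|Y-\mu\|^2+\mathbb E\|\mu-\widehat Y\|^2 .$$
Apply (B3) to both $(M,\widehat Y)$ and $(T,\mu)$. Nonnegativity of divergence and (B5) yield
$$\mathbb E\|\mu-\widehat Y\|^2\le2D(F+K).\tag{B7}$$

Put $\omega=(1-\sqrt D)/4$, and fix a small $\rho>0$ depending only on $D$. The quantity $\|Y\|^2/m$ concentrates at $1$ under $\mathbb P$, and $\|Y-\widehat Y\|^2/(Dm)$ concentrates at $1$ under $\mathbb Q$. For large $m$, both are therefore within $\rho^2$ of $1$ with $\mathbb P$-probability at least $0.98$. On that event, $|\mathcal L-mR|\le\rho^2m$.

Choose $c_0$ small compared with $\rho^4$, and apply Markov's inequality to (B6) and (B7). With probability at least $0.9$, all of the following hold:
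$$\begin{gathered}|\ln P(T)+mR|\le2\rho^2m,\qquad |\ln P(O)+mR|\le2\rho^2m,\\ \|\mu-\widehat Y\|\le\rho^2\sqrt m,\qquad 2\omega\sqrt m\le\|\widehat Y\|\le3\sqrt m .\end{gathered}\tag{B8}$$

*Proof of (b).* Let $\mathcal C$ be the set of values $\mu(t)$ for which $P(t)\ge e^{-m(R+2\rho^2)}$ and $\|\mu(t)\|\ge\omega\sqrt m$. It has at most $e^{m(R+2\rho^2)}$ elements.

By (B8), $\widehat Y$ lies within $\rho^2\sqrt m$ of $\mathcal C$ with probability at least $0.9$. This event depends only on $M$, so it has the same probability under $\mathbb Q$.

Let $\Omega$ be the union of the balls of radius $(\rho+\rho^2)\sqrt m$ centered on $\mathcal C$. Let $v_m$ be the volume of a ball of radius $\rho\sqrt m$. Bounding the Gaussian densities on these balls gives
$$\mathbb Q(Y\in\Omega)\ge0.9\,v_m(2\pi)^{-m/2}e^{mR-m\rho^2/(2D)},$$
$$\mathbb P(Y\in\Omega)\le e^{m(R+2\rho^2)}(1+\rho)^m\,v_m(2\pi)^{-m/2}e^{-m(\omega-\rho-\rho^2)^2/2}.$$
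For small $\rho$ and large $m$, the second bound is at most half the first. The ball contains a cube of side $2\rho$, so $v_m\ge(2\rho)^m$. The TV distance is therefore at least $e^{-O(m)}$, and Pinsker's inequality proves (b).

*Proof of (c).* For a forward protocol, the conditioning makes $O=o(Y)$ for a deterministic map $o$. Take $t=m^{-2/3}$, and form $Y^t$ as in Appendix A.

Under $\mathbb Q$, given $M$ with $\|\widehat Y\|\le3\sqrt m$, the Gaussian laws of $Y$ and $Y^t$ are at TV distance $O(t\sqrt m)$, which tends to zero. We have $\mathbb Q(o(Y)=O)\ge0.99$, and $\|\widehat Y\|\le3\sqrt m$ with probability at least $0.9$. Transferring back to $\mathbb P$ gives, for large $m$,
$$\mathbb P\big(o(Y^t)=o(Y)\big)\ge0.85 .$$

On the other hand, (B8) shows that the cells of $o$ with measure above $e^{-m(R-2\rho^2)}$ have total measure at most $0.1$. Summing (A1) over the other cells gives
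$$\mathbb P\big(o(Y^t)=o(Y)\big)\le0.1+e^{-m(R-2\rho^2)\tanh(t/2)} .$$
The right side tends to $0.1$, a contradiction. This proves the claim and the theorem. ∎

## References

[1] A. L. Fernandes, M. Raginsky, and T. P. Coleman, "A low-complexity universal scheme for rate-constrained distributed regression using a wireless sensor network," *IEEE Trans. Signal Process.*, 2009.

[2] J. Ziv, "On universal quantization," *IEEE Trans. Inf. Theory*, 1985.

[3] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, 1992.

[4] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion—Part one: Known statistics," *IEEE Trans. Inf. Theory*, 1997.

[5] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2012.

[6] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729.

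[7] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279.

[8] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, 1982.

[9] N. Merhav, "Lossy compression of individual sequences revisited: Fundamental limits of finite-state encoders," arXiv:2401.01779.

[10] O. Shayevitz, E. Meron, M. Feder, and R. Zamir, "Delay and redundancy in lossless source coding," arXiv:1012.4225.

[11] Y. Zhu and J. Lafferty, "Distributed nonparametric regression under communication constraints," arXiv:1803.01302.

[12] B. Szabó and H. van Zanten, "Adaptive distributed methods under communication constraints," arXiv:1804.00864.

[13] D. Yuan, T. Guo, and Z. Huang, "Distributed nonparametric estimation: From sparse to dense samples per terminal," arXiv:2501.07879.

[14] S. B. Korada and R. Urbanke, "Polar codes are optimal for lossy source coding," *IEEE Trans. Inf. Theory*, 2010.

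[15] V. Guruswami, A. Riazanov, and M. Ye, "Arıkan meets Shannon: Polar codes with near-optimal convergence to channel capacity," in *Proc. STOC*, 2020.

[16] H.-P. Wang and I. Duursma, "Polar codes' simplicity, random codes' durability," *IEEE Trans. Inf. Theory*, 2021.

[17] A. Alamdar-Yazdi and F. R. Kschischang, "A simplified successive-cancellation decoder for polar codes," *IEEE Commun. Lett.*, 2011.

[18] I. Tal and A. Vardy, "How to construct polar codes," *IEEE Trans. Inf. Theory*, 2013.

[19] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[20] E. Martinian and J. S. Yedidia, "Iterative quantization using codes on graphs," in *Proc. Allerton Conf.*, 2003.

[21] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[22] I. Kontoyiannis, "Pointwise redundancy in lossy data compression and universal lossy data compression," *IEEE Trans. Inf. Theory*, 2000.

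[23] P. Grover, "Information friction and its implications on minimum energy required for communication," *IEEE Trans. Inf. Theory*, 2015.

[24] A. Nemirovski, "Topics in non-parametric statistics," in *Lecture Notes in Mathematics*, vol. 1738. Springer, 2000.

[25] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

[26] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.
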